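# Exact sequential guaranteed estimation for scalar diffusions with unknown drift and for the Cox–Ingersoll–Ross model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential estimation of finitely many linear functionals of the completely unknown drift of a scalar diffusion is studied. An explicit estimator built from the local time is shown to be a reverse martingale whose bracket is the inverse observed information. For every recurrent diffusion and every prescribed covariance matrix, this gives a sequential estimator whose error is exactly Gaussian with that covariance. Its stopping time is minimal path by path: no procedure with the same Gaussian tail guarantee can stop earlier with positive probability. For one functional, the estimator yields exactly a Brownian motion with drift, observed in the information clock. These results are non-asymptotic and need neither ergodicity nor smoothness or boundedness of the drift. For the Cox–Ingersoll–Ross model they give an unbiased estimator of both drift parameters with exactly prescribed mean square error and asymptotically efficient duration, without a compact parameter set or the Feller condition.

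## 1. Introduction

### 1.1. Motivations

Consider the Cox–Ingersoll–Ross (CIR) process
$$
dX_t=(a-bX_t)\,dt+\sqrt{\sigma X_t}\,dW_t,\qquad X_0=x_0>0. \tag{1.1}
$$
If only one drift parameter is unknown, guaranteed estimation has an exact solution. One stops when the observed Fisher information reaches a level $H$, and the error of the maximum likelihood estimator is then $\mathcal N(0,1/H)$. This goes back to Novikov (1972) and Liptser and Shiryaev (2001); see Novikov, Shiryaev and Kordzakhia (2025) for recent developments.

The argument fails as soon as there is a nuisance parameter, because one stopping time cannot in general make the information matrix deterministic. The usual remedy is to average a series of sequential estimators (Konev and Pergamenshchikov 1985; Galtchouk and Konev 2001). This bounds the risk, but gives neither the law of the error nor the sharp constant. Ben Alaya, Ngô and Pergamenchtchikov (2025a) applied the method to (1.1). Their truncated version (2025b) is the starting point of this paper. Its two-dimensional guarantee needs a known compact subset of $\{a>\sigma/2,\ b>0\}$, its leading constant contains the squared condition number of the Fisher matrix, and its optimality is asymptotic.

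Other non-asymptotic results have similar limits. The confidence regions of Vorobeichikov and Konev (2017) allow no more parameters than observed coordinates. The sequential kernel estimators of Galtchouk and Pergamenshchikov (2011) have a Gaussian noise term, but they are centred at a random average of the drift. Spokoiny (2000) bounds the error of a locally linear estimator without ergodicity, but does not obtain its law. The reduction of an ergodic diffusion to Gaussian white noise by Dalalyan and Reiß (2006) is asymptotic. For general adaptive regressions, the accuracy suggested by the inverse observed information cannot be attained at all (Lattimore 2023).

We ask whether an exact and exactly optimal sequential theory is possible in the presence of nuisance parameters. We show that it is possible in the largest scalar model,
$$
dX_t=S(X_t)\,dt+\sqrt{v(X_t)}\,dW_t,\qquad X_0=x_0, \tag{1.2}
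$$
where $v$ is known and the whole function $S$ is unknown.

### 1.2. Main contributions

Let $\psi$ be a compactly supported weight with values in $\mathbb R^d$, and let $L_t^x$ be the local time of $X$. We estimate
$$
\vartheta=\vartheta(S)=\int \psi(x)\frac{S(x)}{v(x)}\,dx
$$
by
$$
\widehat\vartheta_t=-\frac12\int \log L_t^x\,d\psi(x)+\int\psi(x)\,\frac{\operatorname{sgn}(x-x_0)+\operatorname{sgn}(x-X_t)}{2L_t^x}\,dx. \tag{1.3}
$$
The inverse observed information for $\vartheta$ is
$$
\Gamma_t=\int\frac{\psi(x)\psi(x)^\top}{L_t^x}\,dx. \tag{1.4}
$$

The main result, contained in Theorems 2.3 and 2.6, is the following characterization.

> Let $X$ be recurrent, let $\Sigma$ be positive definite, and let $\rho$ be a finite stopping time. A possibly randomized estimator based on $(X_t)_{t\le\rho}$ with law $\mathcal N(\vartheta(S),\Sigma)$ for all drifts $S$ exists if and only if $\Gamma_\rho\preceq\Sigma$ almost surely.

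The condition remains necessary if only Gaussian tail bounds are required.

For $d=1$ we identify the law of the whole trajectory of estimates (Theorem 2.2). With $I_t=1/\Gamma_t$,
$$
I_t\widehat\vartheta_t=\vartheta I_t+\beta(I_t),
$$
where $\beta$ is a standard Brownian motion. This is the identity behind the classical one-parameter theory, and here it holds with an infinite-dimensional nuisance parameter. In the ergodic case the mean duration differs from the information bound by a bounded amount (Proposition 2.7).

The proof runs time backwards. Given the local time and the current state, the completed excursions from that state are exchangeable. In discrete time this idea belongs to the theory of Markov exchangeability (Diaconis and Freedman 1980; Zaman 1984). The second term of (1.3) plays the role of Haldane's (1945) correction in inverse binomial sampling. Brownian motion conditioned on its local time was studied by Warren and Yor (1998), Aldous (1998) and Lupu, Sabot and Tarrès (2021). Our reverse martingale is closely related to the self-repelling diffusion of the last paper, but we prove its properties directly. Estimating a drift through the logarithmic derivative of the occupation density is also classical (Kutoyants 2004). To our knowledge, the exact laws and the minimality theorem are new.

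### 1.3. Organisation of the paper

Section 2 constructs the procedures for (1.2) and proves their optimality. Section 3 treats the two drift parameters of (1.1). Section 4, which is independent of the preceding sections, proves the reverse martingale property. Section 5 concludes. The Appendix collects the facts on Brownian local time that we use.

## 2. Sequential procedures for linear functionals of the drift

### 2.1. Guaranteed estimation

Let $J$ be an open interval containing $x_0$. Assume that $v>0$ and that $1/v$ and $S/v$ are locally integrable on $J$. The process $X$ is a diffusion that satisfies (1.2) in $J$, and each endpoint of $J$ is inaccessible or instantaneously reflecting. The observation filtration $(\mathcal F_t)$ is right-continuous and may contain independent randomization. The local time is normalized by
$$
\int_0^t g(X_u)v(X_u)\,du=\int_J g(x)L_t^x\,dx .
$$

Let $s$ be the scale function with $s(x_0)=0$ and $s'(x)=\exp(-2\int_{x_0}^xS/v)$. On an enlarged probability space there is a standard Brownian motion $B$, with local time $\ell$, such that
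$$
s(X_t)=B_{C_t},\qquad L_t^x=\frac{\ell_{C_t}^{s(x)}}{s'(x)},\qquad x\in J. \tag{2.1}
$$
Here $C$ is the right-continuous inverse of $r\mapsto\int_J\ell_r^{s(x)}(s'v)^{-1}dx$ (Itô and McKean 1965, Chapter 5). It is strictly increasing and jumps only over excursions of $B$ beyond a reflecting endpoint. If $X$ is recurrent, then $C_\infty=\infty$.

The weight $\psi:\mathbb R\to\mathbb R^d$ is non-zero, right-continuous, of bounded variation, and compactly supported in $J$. Let $K$ be the convex hull of its support. The measure $d\psi$ includes any jumps at the ends of $K$, so $\int d\psi=0$.

Let $\kappa$ be the first time by which $X$ has visited both ends of $K$. With the convention $0/0=0$, we have $\operatorname{tr}\Gamma_t=\infty$ for $t<\kappa$. For $t>\kappa$ the local time is continuous and positive on $K$, so (1.3) and (1.4) are finite and continuous in $t$. By monotone convergence, $\Gamma$ is right-continuous at $\kappa$. If $\operatorname{tr}\Gamma_\kappa<\infty$, we define $\widehat\vartheta_\kappa$ as the limit from the right, which exists by Lemma 2.1 and Corollary 4.2.

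Write $Y_t$ and $A_t$ for the expressions (1.3) and (1.4) computed from $B$, with starting point $0$ and weight $\psi\circ s^{-1}$.

**Lemma 2.1.** *For $t>\kappa$ we have $\widehat\vartheta_t-\vartheta=Y_{C_t}$ and $\Gamma_t=A_{C_t}$.*

*Proof.* Under $z=s(x)$, (2.1) gives $dx/L_t^x=dz/\ell_{C_t}^z$, and the signs in (1.3) are unchanged. This handles $\Gamma_t$ and the second term of (1.3). In the first term, $\log L=\log\ell-\log s'$, and
$$
\frac12\int\log s'\,d\psi=-\frac12\int\psi\,d\log s'=\vartheta. \qquad\square
$$

We begin with a single functional. Put $I_t=1/\Gamma_t$ and $\tau_H=\inf\{t:I_t\ge H\}$.

**Theorem 2.2.** *Let $d=1$. For every drift $S$ there is a standard Brownian motion $\beta$, on an enlarged space, such that almost surely*
$$
I_t\widehat\vartheta_t=\vartheta I_t+\beta(I_t)\qquad\text{for all $t$ with } I_t>0. \tag{2.2}
$$
*Suppose also that $X$ is recurrent and that $\psi$ jumps at both ends of $K$. Then $(H\widehat\vartheta_{\tau_H})_{H>0}$ is a Brownian motion with drift $\vartheta$. In particular, $\widehat\vartheta_{\tau_H}\sim\mathcal N(\vartheta,1/H)$ for every $H>0$.*

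*Proof.* By Lemma 2.1 and Corollary 4.2(i), $\widehat\vartheta_t-\vartheta=w(\Gamma_t)$ for a standard Brownian motion $w$. The time inversion $\beta(H)=Hw(1/H)$ gives (2.2).

At time $\kappa$ the process reaches an end of $K$ for the first time. If $\psi$ jumps there, fact (L2) of the Appendix gives $\Gamma_\kappa=\infty$. Thus $I$ is continuous and starts from $0$. Recurrence and Lemma A.1 give $I_t\to\infty$. Hence $I_{\tau_H}=H$ for all $H>0$. $\square$

**Remark 1.** Every sequential test or confidence sequence for the drift of a Brownian motion can therefore be applied to $(H\widehat\vartheta_{\tau_H})$, with exactly its usual error probabilities. Note that $\beta$ is a Brownian motion in its own filtration. We do not claim that it is one in the filtration $(\mathcal F_{\tau_H})$.

For general $d$, fix a positive definite matrix $\Sigma$ and an independent vector $\xi\sim\mathcal N(0,1_d)$. Define the sequential procedure
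$$
\tau_\Sigma=\inf\{t:\Gamma_t\preceq\Sigma\},\qquad
\vartheta^*_\Sigma=\widehat\vartheta_{\tau_\Sigma}+(\Sigma-\Gamma_{\tau_\Sigma})^{1/2}\xi. \tag{2.3}
$$

We call a stopping time a *monotone rule* if it has the form $\inf\{t:L_t\in U\}$, where $U$ is a Borel set of continuous profiles such that $L\in U$ and $L'\ge L$ imply $L'\in U$. Examples are $\tau_\Sigma$, the first time that $\operatorname{tr}\Gamma_t\le1/H$, and deterministic times, since $t=\int L_t/v$.

**Theorem 2.3.** *For every drift $S$ there is a vector $Z\sim\mathcal N(0,\Sigma)$, on an enlarged space, such that $\vartheta^*_\Sigma=\vartheta+Z$ on $\{\tau_\Sigma<\infty\}$. If $X$ is recurrent, then $\tau_\Sigma<\infty$ almost surely, and so*
$$
\vartheta^*_\Sigma\sim\mathcal N(\vartheta,\Sigma).
$$
*In the recurrent case, every finite monotone rule $\rho$ with $\mathbf E\operatorname{tr}\Gamma_\rho<\infty$ also satisfies*
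$$
\mathbf E\,\widehat\vartheta_\rho=\vartheta,\qquad \operatorname{Cov}\widehat\vartheta_\rho=\mathbf E\,\Gamma_\rho. \tag{2.4}
$$

*Proof.* The time $\tau'=\inf\{t:A_t\preceq\Sigma\}$ is a finite monotone rule for $B$, and $A_{\tau'}\preceq\Sigma$ by right-continuity. Put $Z=Y_{\tau'}+(\Sigma-A_{\tau'})^{1/2}\xi$. Integrating over $\xi$ and using Corollary 4.2(iii), we obtain
$$
\mathbf E\,e^{iu^\top Z}=e^{-u^\top\Sigma u/2}\,\mathbf E\exp\Big(iu^\top Y_{\tau'}+\tfrac12u^\top A_{\tau'}u\Big)=e^{-u^\top\Sigma u/2}.
$$
On $\{\tau_\Sigma<\infty\}$ we have $C_{\tau_\Sigma}=\tau'$, so Lemma 2.1 gives $\vartheta^*_\Sigma=\vartheta+Z$. In the recurrent case $C_\infty=\infty>\tau'$, and hence $\tau_\Sigma<\infty$.

By (2.1), a monotone rule for $X$ corresponds to a monotone rule for $B$. The processes $Y$ and $A$ are constant on the intervals skipped by $C$, so (2.4) follows from Corollary 4.2(ii). $\square$

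The randomization in (2.3) serves only to make the law exact. By (2.4), dropping it leaves an unbiased estimator with covariance at most $\Sigma$.

The next statement covers a limited duration of observation. It does not assume recurrence.

**Corollary 2.4.** *For every drift, every deadline $T$ and every Borel loss $\varphi\ge0$,*
$$
\mathbf E\big[\varphi(\vartheta^*_\Sigma-\vartheta);\ \tau_\Sigma\le T\big]\le\int\varphi\,d\mathcal N(0,\Sigma).
$$
*If $d=1$, $h>0$ and $0<\alpha<1$, then with probability at least $1-\alpha$,*
$$
|\widehat\vartheta_t-\vartheta|\le\frac1{I_t}\sqrt{(I_t+h)\log\frac{I_t+h}{h\alpha^2}}\qquad\text{for all $t$ with } I_t>0.
$$
*In particular, this interval is valid at $\tau_H\wedge T$ even when the deadline comes first.*

*Proof.* The first bound follows from Theorem 2.3. For the second, use (2.2) and Ville's inequality for the martingale
$$
\sqrt{\frac h{h+H}}\,\exp\frac{\beta(H)^2}{2(h+H)},\qquad H\ge0,
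$$
as in Robbins and Siegmund (1970). $\square$

One can also extract a complete white noise experiment.

**Corollary 2.5.** *Let $X$ be recurrent, let $h$ be continuous and positive on $[l,r]\subset J$, and put $\rho_h=\inf\{t:L_t\ge h\text{ on }[l,r]\}$. Let $\widehat\vartheta_t(y)$ be the estimator (1.3) with $\psi=\mathbf 1_{[l,y)}$, and let $\widetilde W$ be an independent Brownian motion. Then*
$$
Z(y)=\widehat\vartheta_{\rho_h}(y)+\int_l^y\Big(\frac1{h(x)}-\frac1{L^x_{\rho_h}}\Big)^{1/2}d\widetilde W_x,\qquad l<y\le r,
$$
*has exactly the finite-dimensional laws of the white noise model*
$$
dZ(y)=\frac{S(y)}{v(y)}\,dy+h(y)^{-1/2}\,d\beta(y),\qquad Z(l)=0. \tag{2.5}
$$

*Proof.* Take $\psi=(\mathbf 1_{[l,y_j)})_{j\le d}$ and $\Sigma=\int\psi\psi^\top/h$. The rule $\rho_h$ is finite and monotone. Given $X$, the added vector is centred Gaussian with covariance $\Sigma-\Gamma_{\rho_h}$. The characteristic function is now computed as in Theorem 2.3. $\square$

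**Remark 2.** Let $k$ be a compactly supported kernel of bounded variation, put $k_h(x)=h^{-1}k((x-x_*)/h)$, and let $v$ have locally bounded variation. For a recurrent diffusion, the weight $\psi=vk_h$ and $\Sigma=1/H$ give an estimator with law $\mathcal N(\int k_hS,1/H)$. Its bias for $S(x_*)$ is deterministic, and kernels of any order are allowed.

For example, suppose that $S$ differs from a polynomial of degree less than $p$ by at most $M|x-x_*|^p$, and that $k$ reproduces such polynomials. Then the mean square error is at most
$$
M^2h^{2p}\Big(\int|z|^p|k(z)|\,dz\Big)^2+\frac1H .
$$
No bound on an invariant density enters this guarantee.

### 2.2. Optimality properties

Fix any admissible drift $S_0$ and let
$$
\mathcal S=\{S_0+vg:\ g\text{ is bounded, Borel and zero outside }K\}.
$$
These perturbations multiply $s'$ by a constant on each side of $K$. They therefore preserve the boundary behaviour, recurrence and ergodicity. By Girsanov's theorem, the law with drift $S+\lambda vg$ has density
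$$
\exp\Big(\lambda M_t-\frac{\lambda^2}2\int g^2L_t\,dx\Big),\qquad M_t=\int_0^t g(X_u)\sqrt{v(X_u)}\,dW_u, \tag{2.6}
$$
on $\mathcal F_t$ with respect to $\mathbf P_S$. The laws are equivalent because $\int g^2L_t$ is finite under both.

**Theorem 2.6.** *Let $(\rho,\widetilde\vartheta)$ be any sequential procedure, possibly randomized. Suppose that, for some finite constant $c_0$,*
$$
\mathbf E_S\big[e^{u^\top(\widetilde\vartheta-\vartheta(S))};\ \rho<\infty\big]\le c_0\,e^{u^\top\Sigma u/2}
\qquad\text{for all }u\in\mathbb R^d,\ S\in\mathcal S. \tag{2.7}
$$
*Then $\rho\ge\tau_\Sigma$ almost surely under every $\mathbf P_S$, $S\in\mathcal S$.*

*Proof.* On $\{\rho<\tau_\Sigma\}$ there is a rational vector $u$ with $\int(u^\top\psi)^2/L_\rho>u^\top\Sigma u$. Moreover,
$$
\int\frac{(u^\top\psi)^2}{L_\rho}\,dx=\sup_g\Big(2\int u^\top\psi\,g\,dx-\int g^2L_\rho\,dx\Big),
$$
including when the left side is infinite. The expression in brackets is continuous on $L^2(K)$. Thus $g$ may be restricted to a fixed countable dense set of bounded functions.

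Suppose that $\mathbf P_S(\rho<\tau_\Sigma)>0$. Then there are deterministic $u$, $g$ and $\eta>0$, and an event $E\in\mathcal F_\rho$ of positive probability, on which $\rho$, $\widetilde\vartheta$ and $M_\rho$ are bounded and
$$
2\int u^\top\psi\,g-\int g^2L_\rho\ge u^\top\Sigma u+\eta .
$$
Apply (2.7) to the drift $S+\lambda vg$ and the vector $-\lambda u$. Since $\vartheta(S+\lambda vg)=\vartheta(S)+\lambda\int\psi g$, formula (2.6) gives
$$
c_0\,e^{\lambda^2u^\top\Sigma u/2}\ge\mathbf P_S(E)\exp\Big(\frac{\lambda^2}2\big(u^\top\Sigma u+\eta\big)-O(\lambda)\Big).
$$
This is impossible as $\lambda\to\infty$. $\square$

The procedure (2.3) satisfies (2.7) with $c_0=1$. Its stopping time is therefore the smallest possible one on almost every path. Since $\Gamma_\rho\preceq\Sigma$ is equivalent to $\rho\ge\tau_\Sigma$, this proves the characterization stated in Section 1.2.

**Remark 3.** The same holds in Corollary 2.5. Suppose that the experiment (2.5) can be produced at a stopping time $\rho$. Theorem 2.6 gives $\int_y^z1/L_\rho\le\int_y^z1/h$ for all rational $y<z$ in $[l,r]$. Hence $L_\rho\ge h$ on $[l,r]$, that is, $\rho\ge\rho_h$.

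We now consider the mean duration. Assume that $X$ is ergodic, with invariant density $q=1/(m\,s'v)$, where $m=\int_J1/(s'v)$. Let $K'$ be the convex hull of $K\cup\{x_0\}$, and put
$$
V=\int\frac{\psi\psi^\top}{qv}\,dx,\qquad \mathbf t=\lambda_{\max}(\Sigma^{-1}V),\qquad \mathbf c=\int_{K'}\frac{dx}{qv}. \tag{2.8}
$$

**Proposition 2.7.** *There is an absolute constant $c_*$ such that*
$$
|\mathbf E\,\tau_\Sigma-\mathbf t|\le c_*\big(\sqrt{\mathbf c\,\mathbf t}+\mathbf c\big). \tag{2.9}
$$
*If $d=1$, then for every $H>0$,*
$$
|\mathbf E\,\tau_H-HV|\le c_*\mathbf c. \tag{2.10}
$$

*Proof.* Let $\tau'$ be as in the proof of Theorem 2.3. Put $u=\mathbf t/m$, and let $D=\mathbf c/m$ be the length of $s(K')$. Since $V/m=\int\psi\psi^\top s'$, the inequality $A_t\preceq\Sigma$ holds if $\min_{s(K)}\ell_t\ge u$ and fails if $\max_{s(K)}\ell_t<u$.

Set $R=\max_{z\in s(K')}|\ell^z_{\tau'}-u|$, and use the notation of Lemma A.1 for the interval $s(K')$. If $\Delta_{u+y}<y$, then $\tau'\le\gamma_{u+y}$, so $\ell_{\tau'}<u+2y$ on this interval. If $y<u$ and $\Delta_{u-y}<y$, then $\tau'\ge\gamma_{u-y}$, so $\ell_{\tau'}>u-2y$. The last bound is trivial when $y\ge u$. Therefore
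$$
\mathbf P(R\ge2y)\le8\exp\Big(-\frac{y^2}{8D(u+2y)}\Big),\qquad \mathbf ER^2\le c_1(uD+D^2), \tag{2.11}
$$
with $c_1$ absolute.

By Tanaka's formula,
$$
\ell_t^y-\ell_t^z=f(B_t)-f(0)-\int_0^tf'(B_r)\,dB_r,\qquad f(x)=|x-y|-|x-z|.
$$
The function $f$ is $2$-Lipschitz, has oscillation $2|y-z|$, and $f'$ has compact support. Localization and monotone convergence give, at every stopping time $\rho$ of $B$,
$$
\mathbf E\ell_\rho^y\le\mathbf E\ell_\rho^z+2|y-z|. \tag{2.12}
$$
Hence $\mathbf E\ell^y_{\tau'}$ is locally bounded in $y$, and the stochastic integral stopped at $\tau'$ is bounded in $L^2$. Also $B_{\tau'}\in s(K)$, because $A$ changes only while $B$ is in $s(K)$. It follows that
$$
|\mathbf E\ell^y_{\tau'}-\mathbf E\ell^z_{\tau'}|\le2D\qquad\text{for all }y,z\in\mathbb R. \tag{2.13}
$$
The occupation formula gives
$$
\mathbf E\,\tau_\Sigma=m\int_J\mathbf E\ell_{\tau'}^{s(x)}\,q(x)\,dx. \tag{2.14}
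$$
Thus $|\mathbf E\tau_\Sigma-\mathbf t|\le m(\mathbf ER+2D)$, and (2.9) follows from (2.11).

Now let $d=1$. Let $\nu$ be the probability measure with density proportional to $(\psi\circ s^{-1})^2$, and put $\bar\ell=\int\ell_{\tau'}\,d\nu$. The stopping condition is $\int\ell_{\tau'}^{-1}d\nu\le1/u$, so $0\le\bar\ell-u\le R$. If $R\le u/2$, the local time is positive on $s(K)$ and the stopping condition holds with equality. Then
$$
\bar\ell-u=\int\frac{(\ell_{\tau'}-u)^2}{\ell_{\tau'}}\,d\nu\le\frac{2R^2}u .
$$
In all cases, therefore, $0\le\bar\ell-u\le\min(R,2R^2/u)$. By (2.11), the mean of the right side is at most an absolute multiple of $D$: use the first entry if $u<D$ and the second otherwise. Together with (2.13) and (2.14), this proves (2.10). $\square$

Weakening the Gaussian guarantee to unbiasedness and a variance bound saves almost no time.

**Theorem 2.8.** *Let $d=1$ and let $X$ be ergodic. Suppose that, for every $S\in\mathcal S$, the procedure $(\rho,\widetilde\vartheta)$ terminates almost surely and is unbiased with variance at most $1/H$. Then*
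$$
\mathbf E\rho\ge\mathbf E\,\tau_H-c_*\mathbf c-\int_J\min\big(HV,\ 2\mathbf c+2m|s(x)|\big)\,q(x)\,dx .
$$
*The last integral is $o(H)$ as $H\to\infty$. It is bounded in $H$ if $\int|s|q<\infty$.*

*Proof.* Take $g=\psi s'$ in (2.6), so that $\int\psi g=V/m$, and put $\mathcal I=\mathbf E\int g^2L_\rho$. We first verify the information inequality of Wolfowitz (1947) in this setting:
$$
\mathcal I\ge H(V/m)^2 .
$$
We may assume $\mathcal I<\infty$, so that $\mathbf EM_\rho=0$ and $\mathbf EM_\rho^2=\mathcal I$. Let $p_\lambda$ be the density (2.6) at time $\rho$. Fatou's lemma, applied to $\lambda^{-2}(e^z-1-z)\ge0$ with $z=\frac12\log p_\lambda$, gives
$$
\mathbf E(\sqrt{p_\lambda}-1)^2\le\lambda^2\mathcal I/4+o(\lambda^2),\qquad\lambda\to0.
$$
By unbiasedness and the Cauchy–Schwarz inequality,
$$
(\lambda V/m)^2=\big(\mathbf E(\widetilde\vartheta-\vartheta)(p_\lambda-1)\big)^2
\le\big(\lambda^2\mathcal I/4+o(\lambda^2)\big)\big(4/H+O(\lambda^2)\big).
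$$
This proves the information inequality.

By (2.1), it says that $\int\mathbf E\ell^z_{C_\rho}\,\nu(dz)\ge HV/m$. Then (2.12) gives $m\,\mathbf E\ell^y_{C_\rho}\ge(HV-2\mathbf c-2m|y|)^+$. Integrate as in (2.14) and use (2.10). The statements about the integral follow by dominated convergence. $\square$

## 3. Two-dimensional sequential estimation for the CIR model

### 3.1. Guaranteed estimation

In (1.1), let $\sigma$ be known and $\theta=(a,b)^\top\in(0,\infty)^2$. The process is ergodic. The point $0$ is inaccessible if $a\ge\sigma/2$ and instantaneously reflecting otherwise, so Section 2 applies. We have $v(x)=\sigma x$ and
$$
S/v=\phi^\top\theta,\qquad \phi(x)=\sigma^{-1}(1/x,\,-1)^\top .
$$
For any $\theta'=(a',b')^\top\in\mathbb R^2$ and $K=[l,r]\subset(0,\infty)$, put
$$
w_{\theta'}(x)=x^{2a'/\sigma}e^{-2b'x/\sigma},\qquad
G_K(\theta')=\int_K\phi\phi^\top w_{\theta'}\,dx,\qquad
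\psi_{K,\theta'}=G_K(\theta')^{-1}\phi\,w_{\theta'}\mathbf 1_{[l,r)} .
$$
Whatever $\theta'$ is, $\int\psi_{K,\theta'}S/v=\theta$.

Fix $H\ge1$ and let $r_H=2+\sqrt{\log H}$. The procedure has two steps.

1. Apply (2.3) with the weight $\psi_{[1,2],0}$ and the covariance $H^{-1/2}1_2$. Call the result $\widetilde\theta$.
2. Restart the local times at zero. With $K=[1/r_H,r_H]$, apply (2.3) with fresh randomization, the weight $\psi_{K,\widetilde\theta}$ and the covariance
$$
\widetilde\Sigma=\frac{G_K(\widetilde\theta)^{-1}}{H\operatorname{tr}G_K(\widetilde\theta)^{-1}} .
$$

Let $\theta_H^*$ be the result of the second step and $\tau_H^*$ the total duration.

**Theorem 3.1.** *For all $a,b,x_0>0$ and $H\ge1$, the time $\tau_H^*$ is almost surely finite, and*
$$
\mathbf E_\theta\,\theta_H^*=\theta,\qquad
\mathbf E_\theta|\theta_H^*-\theta|^2=\frac1H,\qquad
\widetilde\Sigma^{-1/2}(\theta_H^*-\theta)\sim\mathcal N(0,1_2).
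$$

*Proof.* By the strong Markov property and Theorem 2.3, both steps terminate, and the conditional law of $\theta_H^*$ given the first step is $\mathcal N(\theta,\widetilde\Sigma)$. By construction, $\operatorname{tr}\widetilde\Sigma=1/H$. $\square$

In particular, the truncated estimator $\theta_H^*\mathbf 1_{\{\tau_H^*\le T\}}$ has mean square error at most $1/H+|\theta|^2\,\mathbf P_\theta(\tau_H^*>T)$. This is the same bound as in the one-parameter problem.

### 3.2. Optimality properties

**Theorem 3.2.** *Uniformly on compact subsets of $(0,\infty)^2$,*
$$
\lim_{H\to\infty}\frac{\mathbf E_\theta\,\tau_H^*}H=\mathbf d(\theta):=
\begin{cases}2b+a(2a-\sigma)/b,&a>\sigma/2,\\ \sigma b/a,&a\le\sigma/2.\end{cases}
$$

*Proof.* By (2.9), the first step has mean duration $O(\sqrt H)$. It ends in $[1,2]\subset K$, and $\widetilde\theta\sim\mathcal N(\theta,H^{-1/2}1_2)$.

The invariant Gamma density satisfies $qv=c_\theta w_\theta$, where $c_\theta$ is positive and continuous in $\theta$. The Fisher information per unit time carried by $K$ is
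$$
\mathcal J_K(\theta)=c_\theta G_K(\theta)=\frac1\sigma\int_K\begin{pmatrix}1/x&-1\\-1&x\end{pmatrix}q(x)\,dx .
$$
On $K$ we have $e^{-\eta}\le w_{\widetilde\theta}/w_\theta\le e^{\eta}$, where $\eta=4r_H|\widetilde\theta-\theta|/\sigma$. Therefore the matrix $V$ of the second step lies between $e^{-\eta}c_\theta^{-1}G_K(\widetilde\theta)^{-1}$ and $e^{\eta}c_\theta^{-1}G_K(\widetilde\theta)^{-1}$. Comparing also $G_K(\widetilde\theta)$ with $G_K(\theta)$, we find that the quantities (2.8) satisfy
$$
e^{-2\eta}\le\frac{\mathbf t}{H\operatorname{tr}\mathcal J_K(\theta)^{-1}}\le e^{2\eta},\qquad \mathbf c\le e^{O(r_H)}=H^{o(1)} .
$$
The law of $\eta$ does not depend on $\theta$, and $\mathbf Ee^{\pm2\eta}\to1$ because $r_HH^{-1/4}\to0$. Applying (2.9) conditionally on the first step gives
$$
\mathbf E_\theta\tau_H^*=(1+o(1))\,H\operatorname{tr}\mathcal J_K(\theta)^{-1}+o(H).
$$

Finally, $\int xq=a/b$. The integral $\int q/x$ equals $2b/(2a-\sigma)$ if $a>\sigma/2$ and is infinite otherwise. Thus $\operatorname{tr}\mathcal J_K(\theta)^{-1}$ decreases to $\mathbf d(\theta)$. The limit is continuous, so Dini's theorem makes the convergence locally uniform. $\square$

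**Remark 4.** For $a>\sigma/2$, $\mathbf d(\theta)$ is the trace of the inverse Fisher matrix. The exact guarantee thus takes asymptotically the time that the maximum likelihood estimator needs to reach the same asymptotic variance. For $a\le\sigma/2$, $\mathbf d(\theta)$ is the inverse information for $b$ when $a$ is known.

The pathwise minimality of Theorem 2.6 concerns the nonparametric class $\mathcal S$. Within the two-parameter family we claim only the first-order efficiency of Theorem 3.2.

## 4. A reverse martingale for Brownian local times

In this section $B$ is a standard Brownian motion started at $0$, and $\psi$, $K$ and $\kappa$ are as in Section 2 with $X=B$. For $t>\kappa$,
$$
Y_t=-\frac12\int\log\ell_t^x\,d\psi(x)+\int\psi(x)\frac{\operatorname{sgn}x+\operatorname{sgn}(x-B_t)}{2\ell_t^x}\,dx,\qquad
A_t=\int\frac{\psi\psi^\top}{\ell^x_t}\,dx .
$$
Lemma A.1 and $\int d\psi=0$ show that $Y_t\to0$ and $A_t\to0$ almost surely as $t\to\infty$. We set $Y_\infty=0$ and $A_\infty=0$. Put
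$$
\mathcal G_t=\sigma\big(\ell_t^x,\ x\in\mathbb R;\ B_r,\ r\ge t\big),\qquad
\kappa_c=\inf\{t:\min_K\ell_t\ge c\}.
$$
The $\sigma$-fields $\mathcal G_t$ decrease in $t$, and $\kappa_c\downarrow\kappa$ as $c\downarrow0$ by (L1). Let $(\mathcal H_r)_{r\ge0}$ be the usual augmentation of $(\mathcal G_{1/r})_{r>0}$.

If $\rho=\inf\{t:\ell_t\in U\}$ is a monotone rule, then
$$
\{\rho>t\}=\bigcup_{t'>t,\ t'\in\mathbb Q}\{\ell_{t'}\notin U\}\in\mathcal G_t .
$$
Hence $1/\rho$ is an $(\mathcal H_r)$-stopping time. A monotone rule is thus a stopping time in both directions of time. This applies in particular to $\kappa_c$.

**Theorem 4.1.** *For every $c>0$, the process $r\mapsto Y_{(1/r)\vee\kappa_c}$, $r\ge0$, is a continuous square-integrable $(\mathcal H_r)$-martingale. It starts at $0$ and has bracket $A_{(1/r)\vee\kappa_c}$.*

*Proof.* The monotone process $c\mapsto\kappa_c$ has at most countably many fixed discontinuities. By optional stopping, it is enough to treat values of $c$ outside this set. Fix $u\in\mathbb R^d$ and put
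$$
\mathcal E_t=\exp\big(iu^\top Y_t+\tfrac12u^\top A_tu\big).
$$
This process is bounded on $[\kappa_c,\infty]$.

*Step 1. The random walk analogue.* Let $(B_n^\delta)$ be the simple random walk on $\delta\mathbb Z$ from (L3), and put $K_\delta=K\cap\delta\mathbb Z$. Let $N_n^+(x)$ and $N_n^-(x)$ be the numbers of upward and downward excursions from $x$ that are *completed* by time $n$. For a visited site, $N_n(x)=N_n^+(x)+N_n^-(x)$ is the number of visits minus one. Set
$$
k=\min\{n:\ \delta N_n(x)\ge c\text{ for all }x\in K_\delta\},
$$
and for $n\ge k$ define
$$
\mu_n(x)=\frac{N_n^+(x)-N_n^-(x)}{N_n(x)},\qquad
Y_n^\delta=\sum_{x\in K_\delta}\psi(x)\mu_n(x),\qquad
A_n^\delta=\sum_{x\in K_\delta}\frac{\psi(x)\psi(x)^\top}{N_n(x)} .
$$
Define $\mathcal E_n^\delta$ from $Y^\delta_n$ and $A^\delta_n$ as above. It is bounded uniformly in $n\ge k$ and $\delta\le1$.

The directions of the successive departures from a given site are independent symmetric signs, and $\mu_n(x)$ is the mean of the first $N_n(x)$ of them. Let $\Xi=\sup_{n\ge k}\max_{x\in K_\delta}|\mu_n(x)|\le1$. Hoeffding's inequality gives, as $\delta\to0$,
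$$
\mathbf P(\Xi>\delta^{2/5})\le2\,\#K_\delta\sum_{N\ge c/\delta}e^{-N\delta^{4/5}/2}\longrightarrow0. \tag{4.1}
$$

Let $F_n(x)$ count the crossings of the edge $\{x,x+\delta\}$, in either direction, up to time $n$. Each completed upward excursion from $x$ crosses this edge twice. The path before the first visit to $x$ crosses it once if it starts above $x$. The path after the last visit crosses it once if it ends above $x$. The same reasoning applies below $x$. So, at every visited site,
$$
\begin{aligned}
2N_n^+(x)&=F_n(x)-\mathbf 1_{\{0>x\}}-\mathbf 1_{\{B_n^\delta>x\}},\\
2N_n^-(x)&=F_n(x-\delta)-\mathbf 1_{\{0<x\}}-\mathbf 1_{\{B_n^\delta<x\}}.
\end{aligned} \tag{4.2}
$$

*Step 2. One step backwards.* Let $\mathcal G_n^\delta$ be generated by $F_n(\cdot)$ and $(B_j^\delta)_{j\ge n}$. These $\sigma$-fields decrease in $n$. By (4.2), the counts $N_n^\pm$ are $\mathcal G_n^\delta$-measurable. Passing from $n$ to $n-1$ removes one visit to $x=B_n^\delta$, so the event $\{k\le n-1\}$ also belongs to $\mathcal G^\delta_n$. We work on this event, with $\delta\le c$.

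At sites other than $x$, the completed excursions are the same at times $n-1$ and $n$. Hence $\mathcal E^\delta_{n-1}=\mathcal E^\delta_n$ if $x\notin K_\delta$. If $x\in K_\delta$, write $N=N_n(x)\ge2$ and $\mu=\mu_n(x)$, and let $\varepsilon$ be the sign of the last completed excursion from $x$. Then
$$
\mu_{n-1}(x)-\mu_n(x)=\frac{\mu-\varepsilon}{N-1},\qquad \frac1{N_{n-1}(x)}-\frac1{N_n(x)}=\frac1{N(N-1)} .
$$

Permuting the $N$ completed excursions from $x$ preserves the length of the path, its endpoint, all crossing counts and its probability $2^{-n}$. These excursions are therefore exchangeable given $\mathcal G_n^\delta$. In particular,
$$
\mathbf E[\varepsilon\mid\mathcal G_n^\delta]=\mu,\qquad \mathbf E[(\mu-\varepsilon)^2\mid\mathcal G_n^\delta]=1-\mu^2 .
$$
With $p=u^\top\psi(x)$, Taylor's formula gives
$$
\mathbf E\Big[\frac{\mathcal E_{n-1}^\delta}{\mathcal E_n^\delta}\,\Big|\,\mathcal G_n^\delta\Big]
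=1-\frac{p^2(1-\mu^2)}{2(N-1)^2}+\frac{p^2}{2N(N-1)}+O(N^{-3})
=1+O(\delta^3+\delta^2\mu^2).
$$

Fix $0<t_1<t_2$ and put $n_i=\lfloor t_i/\delta^2\rfloor$. Sum the last estimate over $n_1<n\le n_2$. For any $\mathcal G_{n_2}^\delta$-measurable $\Phi^\delta$ with $|\Phi^\delta|\le1$, we obtain from (4.1)
$$
\Big|\mathbf E\big(\mathcal E^\delta_{n_1\vee k}-\mathcal E^\delta_{n_2\vee k}\big)\Phi^\delta\Big|=O(\delta+\mathbf E\,\Xi^2)\longrightarrow0. \tag{4.3}
$$

*Step 3. The limit.* By (L3) and the choice of $c$, $\delta^2k\to\kappa_c$ in probability. Let $n=n_i\vee k$ and $t=t_i\vee\kappa_c$. Then, in probability, $B_n^\delta\to B_t$ and $\delta N_n(x)-\ell_t^x\to0$ uniformly in $x$. Hence $A_n^\delta\to A_t$.

On $\{\Xi\le\delta^{2/5}\}$ we have, uniformly on $K_\delta$,
$$
\mu_n=\tfrac12\log(N_n^+/N_n^-)+O(\delta^{6/5}).
$$
On the same event, $F_n(x)$ and $F_n(x-\delta)$ are both $(1+o(1))N_n(x)$, and $N_n(x)\ge c/\delta$. Substituting (4.2) gives
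$$
\mu_n(x)=\frac{\log(\delta F_n(x))-\log(\delta F_n(x-\delta))}2+\frac{\operatorname{sgn}x+\operatorname{sgn}(x-B_n^\delta)}{2N_n(x)}+o(\delta).
$$
Multiply by $\psi(x)$ and sum over the $O(1/\delta)$ sites of $K_\delta$. After summation by parts, the first term contributes
$$
-\frac12\sum_x\log(\delta F_n(x))\,\big(\psi(x+\delta)-\psi(x)\big).
$$
Only edges with an endpoint in $K_\delta$ occur, and on these $\log(\delta F_n(x))-\log\ell_t^x\to0$ uniformly. Since $\psi$ has bounded variation, the sum converges to $-\frac12\int\log\ell_t\,d\psi$. The second term gives a Riemann sum for the second integral in $Y_t$. Thus $Y_n^\delta\to Y_t$ in probability.

Let $\Phi$ be a bounded continuous function of $B_t$ and finitely many values $\ell_t^{x_j}$ at $t=t_2$. Let $\Phi^\delta$ be its random walk counterpart. Bounded convergence in (4.3) yields
$$
\mathbf E\big(\mathcal E_{t_1\vee\kappa_c}-\mathcal E_{t_2\vee\kappa_c}\big)\Phi=0 .
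$$
The difference vanishes on $\{\kappa_c\ge t_2\}$, so it depends only on the path up to $t_2$. The later increments of $B$ are independent of that path. Since $\mathcal E_{t_2\vee\kappa_c}$ is $\mathcal G_{t_2}$-measurable, a monotone class argument gives
$$
\mathbf E\big[\mathcal E_{t_1\vee\kappa_c}\mid\mathcal G_{t_2}\big]=\mathcal E_{t_2\vee\kappa_c}.
$$

*Step 4. The bracket.* We have shown that $\mathcal E_{(1/r)\vee\kappa_c}$ is a bounded, continuous, non-vanishing martingale starting at $1$. Itô's formula for its continuous logarithm shows that $u^\top Y_{(1/r)\vee\kappa_c}$ is a semimartingale. Write it as $M+P$, where $M$ is a continuous local martingale and $P$ has finite variation. The drift of $\mathcal E$ vanishes, so
$$
i\,dP+\tfrac12\big(d(u^\top Au)-d\langle M\rangle\big)=0 .
$$
The imaginary and real parts give $P=0$ and $\langle M\rangle=u^\top Au$. This holds for every $u$, and the bracket is bounded. The theorem follows. $\square$

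**Corollary 4.2.**

(i) *The limit $Y_\kappa=\lim_{t\downarrow\kappa}Y_t$ exists almost surely on $\{\operatorname{tr}A_\kappa<\infty\}$. If $d=1$, there is a standard Brownian motion $w$, on an enlarged space, with $Y_t=w(A_t)$ whenever $A_t<\infty$.*

(ii) *If $\rho$ is a monotone rule with $\mathbf E\operatorname{tr}A_\rho<\infty$, then $\mathbf EY_\rho=0$ and $\mathbf EY_\rho Y_\rho^\top=\mathbf EA_\rho$.*

(iii) *If, in addition, $A_\rho$ is bounded, then $\mathbf E\exp(iu^\top Y_\rho+\frac12u^\top A_\rho u)=1$ for all $u\in\mathbb R^d$.*

*Proof.* The stopping times $1/\kappa_c$ increase to $1/\kappa$. Thus $Y_{1/r}$ is a continuous local martingale on $[0,1/\kappa)$ with bracket $A_{1/r}$. The Dambis–Dubins–Schwarz theorem, applied to each coordinate, gives (i).

In (ii) and (iii) we have $\rho\ge\kappa$ almost surely. Apply optional stopping at $1/(\rho\vee\kappa_c)$ and let $c\downarrow0$. Since $A_{\rho\vee\kappa_c}\preceq A_\rho$, we may pass to the limit by $L^2$ martingale convergence in (ii) and by bounded convergence in (iii). $\square$

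## 5. Conclusion

- Exact Gaussian sequential estimation extends from one unknown parameter to any finite family of compactly supported, bounded-variation linear functionals of a completely unknown scalar drift (Theorems 2.2 and 2.3).
- In this model the earliest time at which a given Gaussian accuracy can be guaranteed is known exactly. It is the first time that the inverse observed information falls below the prescribed covariance (Theorem 2.6).
- For the CIR process, both drift parameters can be estimated without bias and with exactly prescribed mean square error on the whole region $a,b>0$, at no first-order cost in observation time (Theorems 3.1 and 3.2).

## A. Appendix

### A.1. Properties of Brownian local time

Let $\ell$ be the occupation density of a standard Brownian motion started at $0$. Let $T_y$ be the hitting time of $y$, and put $\gamma_w=\inf\{t:\ell_t^0>w\}$. Facts (L1) and (L2) are standard; see Revuz and Yor (1999, Chapters VI and XI).

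**(L1)** Almost surely, $\ell$ is jointly continuous, and $\ell_t^x>0$ whenever $x$ lies in the interior of the range of $B$ on $[0,t]$.

**(L2)** *Ray–Knight theorems.* For $y>0$, the process $(\ell_{T_y}^{y-z})_{0\le z\le y}$ is a squared Bessel process of dimension $2$ started at $0$. Its reciprocal is almost surely not integrable at $z=0$. The case $y<0$ is symmetric. The processes $(\ell_{\gamma_w}^{\pm z})_{z\ge0}$ are squared Bessel processes of dimension $0$ started at $w$.

**(L3)** Let $B^\delta$ be the simple random walk formed by the successive distinct points of $\delta\mathbb Z$ visited by $B$, and let $\mathsf n_n(x)$ be its number of visits to $x$ up to step $n$. For every $T$, as $\delta\to0$,
$$
\max_{n\le T/\delta^2}\Big(|B_n^\delta-B_{n\delta^2}|+\sup_{x\in\delta\mathbb Z}|\delta\,\mathsf n_n(x)-\ell_{n\delta^2}^x|\Big)\longrightarrow0
$$
in probability. This is the invariance principle of Révész (1981), after Brownian scaling.

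### A.2. A deviation inequality

**Lemma A.1.** *Let $\Lambda$ be a compact interval of length $D$ containing $0$, and put $\Delta_w=\max_{z\in\Lambda}|\ell_{\gamma_w}^z-w|$. For $w,y>0$,*
$$
\mathbf P(\Delta_w\ge y)\le4\exp\Big(-\frac{y^2}{8D(w+y)}\Big).
$$
*Moreover, almost surely $\ell_t^0\to\infty$ and $\max_{z\in\Lambda}|\ell_t^z/\ell_t^0-1|\to0$ as $t\to\infty$.*

*Proof.* By (L2), on each side of $0$ the process $\ell_{\gamma_w}^z-w$ is a continuous martingale in $|z|$ with bracket $4\int\ell_{\gamma_w}$. Until its modulus reaches $y$, this bracket is at most $4D(w+y)$. The exponential martingale inequality, applied to both sides and both signs, gives the bound.

Recurrence gives $\ell_t^0\to\infty$. Taking $w=n$ and $y=n^{2/3}$, the Borel–Cantelli lemma gives $\Delta_n/n\to0$ almost surely. Monotonicity of $\ell$ between $\gamma_n$ and $\gamma_{n+1}$ completes the proof. $\square$
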